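\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\KC}{\ensuremath{\mathbf{K}^{C}}}
\newcommand{\SC}{\ensuremath{\mathbf{S5}^{C}}}
\newcommand{\D}{\ensuremath{\mathcal{D}}}
\newcommand{\NL}{\ensuremath{\mathcal{N}_{\mathcal{L}}}}
\newcommand{\SEQ}{\Rightarrow}
\newcommand{\collapse}{\ensuremath{\mathrm{EXPTIME}\subseteq\mathrm{P/poly}}}
\newcommand{\QED}{\begin{center}Q.E.D.\end{center}}

\title{Circuit complexity and the sub-formula property\\ for common knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haeusler argued in 2014 that, unless PSPACE${}={}$EXPTIME, the logic of common knowledge and PDL have no Natural Deduction system of a certain form with the sub-formula property. We determine what proofs about common knowledge, for two or more agents, need beyond sub-formulas. Our results concern \emph{schematic} systems. These include Hilbert, Natural Deduction, sequent and labeled systems with finitely many rules of the usual forms, each sound in every finite connected S5 model. Cut and induction are allowed, while cyclic proofs, infinitary rules and the substitution rule are not covered. For common knowledge over K or S5, we prove that some schematic system derives every theorem with polynomially many distinct sub-formulas in the derivation if and only if \collapse. With no complexity assumption, we prove that no complete schematic system has the sub-formula property, and that derivations with formulas of bounded depth need single inferences of size $2^{n^{\Omega(1)}}$. The sub-formula property also fails for finite systems of sound rules for PDL and, in the unlabeled case, for linear temporal logic.
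\end{abstract}

\section{Introduction}

In \cite{Haeusler}, E.~H.~Haeusler proposed to read the complexity of a propositional logic off its Natural Deduction rules. Building on Statman \cite{Statman}, he argued that rules of a certain general form, together with the sub-formula principle, place a logic in PSPACE. The logic of common knowledge and Propositional Dynamic Logic (PDL) are EXPTIME-complete \cite{HM,FL}, and so should have no such rules. This argument needs an unproved separation and is tied to one form of rules. It leaves open the case of labeled systems, raised at the end of \cite{Haeusler}. It also does not say which formulas a proof needs when sub-formulas do not suffice.

The same question runs through the proof theory of common knowledge, surveyed in \cite{MS}. Alberucci and J\"ager \cite{AJ} restrict cuts to disjunctions of conjunctions of formulas close to sub-formulas, and these can be exponentially large. The finite calculus of \cite{HP} has a non-analytic induction rule. Analytic calculi have been obtained by means of infinitary rules \cite{BS}, of a rule whose number of premises depends on the size of its conclusion \cite{JKS}, and of cyclic proofs \cite{RZ,Zenger}. On the negative side, the logic lacks the Beth property \cite{Studer}. Obstacles caused by induction are also discussed in \cite{MMZ} for a particular temporal calculus, and in \cite{HW} for arithmetic.

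We show that the cost of the missing formulas is the circuit complexity of EXPTIME. For every Boolean function $f$ in EXPTIME we construct short valid formulas $\alpha_n$ such that every derivation of $\alpha_n$, in any schematic system, has a single inference whose formulas compute $f$ on inputs of length $n$ (Theorem~\ref{extraction}). The length of the derivation plays no role. For common knowledge with at least two agents this has three consequences.
\begin{enumerate}
\item No complete schematic system has the sub-formula property, even if fixed formulas may be applied to the sub-formulas. If formulas have bounded depth, some inference must contain $2^{n^{\Omega(1)}}$ distinct sub-formulas (Theorem~\ref{depth} and Corollary~\ref{nosfp}).
\item No list of auxiliary formulas that is computable in polynomial time suffices for such a system, whatever their depth, as long as they have no new sub-formula of the form $C\varphi$ (Theorem~\ref{uniform}).
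\item Over K and over S5, polynomially many auxiliary formulas of polynomial size suffice for some schematic system if and only if \collapse. In that case they suffice for one explicit Natural Deduction system (Theorem~\ref{main}).
\end{enumerate}
The first two statements use no complexity assumption. By the third, a superpolynomial bound for all schematic systems with no restriction on the formulas is \emph{equivalent} to a circuit lower bound for EXPTIME. Section~\ref{other} carries the failure of the sub-formula property over to PDL and to linear temporal logic.

Several ingredients come from earlier work. Extracting a circuit from a proof is the idea of feasible interpolation \cite{Krajicek,Hrubes}, where the circuit is bounded by the size of the whole proof. We join two components of a model as Fagin, Stockmeyer and Vardi do to show that connectivity is not in monadic NP \cite{FSV}. Our treatment of lists of assumptions by sets of types follows the quasimodel method \cite{HWZ}. The coding of computations is in the style of \cite{FL,HM}, and the upper bound refines the elimination method \cite{Pratt,KP}. No result of \cite{Haeusler} is used in the proofs.

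\section{Translating a derivation into a Boolean circuit}\label{lower}

Fix agents $1,\ldots,g$, with $g\geq 2$. Formulas are built from propositional letters and $\bot$ by $\neg,\land,\lor,\to$ and the modalities $K_1,\ldots,K_g,C$. We write $\Diamond_a$ for $\neg K_a\neg$. In a Kripke model with relations $R_1,\ldots,R_g$, the formula $K_a\varphi$ holds at $w$ if $\varphi$ holds at all $R_a$-successors of $w$. The formula $C\varphi$ holds at $w$ if $\varphi$ holds at all points reached from $w$ by a non-empty path. The logic of all models is \KC. The logic of S5 models, in which each $R_a$ is an equivalence relation, is \SC. The \emph{size} $|\alpha|$ is the number of distinct sub-formulas of $\alpha$.

\begin{definition}[Structures]
A structure is a finite S5 model in which $C\varphi$ is read as ``$\varphi$ holds at every point''.
\end{definition}

In a connected structure this is the correct reading of $C$. In a disconnected one a valid formula may fail. We shall ask which inferences can notice the difference, and for this we need a general notion of rule.

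\begin{definition}[Schemata]
Schemata are built like formulas from formula variables $A,B,\ldots$ and list variables $X,Y,\ldots$, with two further unary operators $\bigwedge$ and $\bigvee$. A schema is closed if every occurrence of a list variable is in the scope of one of these.

An instantiation of length $m\geq1$ assigns to each variable $Z$ formulas $Z_1,\ldots,Z_m$, called parameters, which are all equal if $Z$ is a formula variable. It turns a schema $\theta$ into formulas $\theta_1,\ldots,\theta_m$. The subscript commutes with connectives and modalities, and
\[
\textstyle(\bigwedge\theta)_i=\theta_1\land\ldots\land\theta_m,\qquad (\bigvee\theta)_i=\theta_1\lor\ldots\lor\theta_m .
\]
\end{definition}

For closed $\theta$, the formula $\theta_i$ does not depend on $i$.

\begin{definition}[Laws]
A law is a first-order sentence with equality, binary predicates $R_1,\ldots,R_g,S$, and unary predicates $[\theta]$ for closed schemata $\theta$. An instance is a law together with an instantiation. It is evaluated in a structure by taking $[\theta]$ to be the set of points where $\theta_1$ holds, and $S$ (reachability) to be the total relation. A law is sound if all its instances hold in all connected structures. Its rank is the number of its formula and list variables plus the number of its distinct sub-schemata of the form $C\theta$.
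\end{definition}

The formulas of an inference are those in its premises and conclusion, open assumptions included. Derivations are finite, and a derivation of $\alpha$ has no open assumptions at its end.

\begin{definition}[Schematic systems]\label{schematic}
A deductive system is schematic of rank $k\geq 1$ if, in every derivation of a formula $\alpha$, each inference can be assigned an instance of a sound law of rank at most $k$, so that:
(1) the parameters of the instance are sub-formulas of formulas of that inference, and
(2) $\alpha$ holds at every point of every structure, connected or not, in which all the assigned instances hold.
\end{definition}

We check that this covers the usual forms of rules. An \emph{unlabeled rule} has schemata $P^1,\ldots,P^t$ as premises and a closed schema $Q$ as conclusion. An application infers $Q_1$ from all the formulas $P^j_i$, so the number of premises may be unbounded. The law of the rule is
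\[
\textstyle\bigl(\forall w\,[\bigwedge P^1](w)\land\ldots\land\forall w\,[\bigwedge P^t](w)\bigr)\to\forall w\,[Q](w).
\]
A sequent is read as the implication from the conjunction of its left side to the disjunction of its right side. A formula in a Natural Deduction derivation is read as the sequent with its open assumptions on the left. We write $\vec X$ for $X_1,\ldots,X_m$ and $K_a\vec X$ for $K_aX_1,\ldots,K_aX_m$. An arbitrary context is then a list $\vec X$, which covers the introduction and elimination rules of \cite{Haeusler}. Provisos in the style of Prawitz \cite{Prawitz} are expressed as in
\begin{equation}\label{s5rule}
\frac{K_a\vec X,\ \neg K_a\vec Y\SEQ A}{K_a\vec X,\ \neg K_a\vec Y\SEQ K_aA}.
\end{equation}
Independent lists are brought to a common length by repeating members. The cases in which some lists are empty count as finitely many further rules.

A \emph{labeled rule} has the form
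\[
\frac{\Gamma,\Gamma^1\SEQ\Delta^1,\Delta\qquad\ldots\qquad\Gamma,\Gamma^t\SEQ\Delta^t,\Delta}{\Gamma,\Gamma^0\SEQ\Delta^0,\Delta}.
\]
Here $\Gamma,\Delta$ are arbitrary contexts, with $\Delta$ absent in Natural Deduction. The $\Gamma^j,\Delta^j$ are fixed finite sets of expressions $w:\theta$ (with $\theta$ closed), $R_a(w,v)$, $S(w,v)$ and $w=v$. Premise $j$ may have fresh labels $\bar v_j$. Reading $w:\theta$ as $[\theta](w)$, the law of the rule is the universal closure of
\[
\textstyle\bigwedge_{j=1}^t\forall\bar v_j\,(\bigwedge\Gamma^j\to\bigvee\Delta^j)\ \to\ (\bigwedge\Gamma^0\to\bigvee\Delta^0).
\]
A derivation of $\alpha$ ends in $\SEQ w:\alpha$. We call a rule of either kind \emph{sound} if its law is sound.

\begin{proposition}\label{finite}
A system given by finitely many sound unlabeled rules, or by finitely many sound labeled rules, is schematic. It remains so if further provisos forbid some applications of the rules.
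\end{proposition}

{\em Proof of proposition}. Assign to each inference the corresponding instance of the law of its rule. Suppose that all these instances hold in a structure. By induction on the derivation, every unlabeled line holds at all points, and every labeled line holds under all assignments of points to labels.
\QED

Soundness is required only in finite connected S5 models. Thus cut, necessitation, induction and the usual rules for K, T, S4, KD45 and S5 are all sound.

For \SC\ the requirement is automatic for an unlabeled rule that preserves validity and has at least one application with valid premises. This follows by a standard argument from structural completeness. Let $Z'_i$ be the parameters of that application and $Z_i$ those of any other, padded to the same length. Let $\chi$ be the conjunction of the premises of the latter. On a connected S5 model, $(C\chi\land Z_i)\lor(\neg C\chi\land Z'_i)$ agrees with $Z_i$ if $\chi$ holds everywhere, and with $Z_i'$ otherwise. These parameters give valid premises, hence a valid conclusion. So the conclusion for the $Z_i$ holds throughout every connected S5 model throughout which $\chi$ holds.

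\begin{definition}[Width and depth]
The width of an inference is the number of distinct sub-formulas of its formulas, labels being ignored. The depth of a formula is the greatest number of connectives on a branch of its tree, after deleting the modalities and counting each unbroken run of $\land$, or of $\lor$, once. The width and depth of a derivation are the maxima over its inferences and its formulas.
\end{definition}

We now define the hard formulas. Let $f:\{0,1\}^*\to\{0,1\}$ be in EXPTIME. From a one-tape machine for $f$ we get a finite alphabet $\Sigma$, a map $\delta:\Sigma^3\to\Sigma$ and a polynomial $\ell=\ell(n)>n$ that describe the computation on $x\in\{0,1\}^n$ as a table. The table has rows $0\leq\tau<2^\ell$ and columns $h\in\mathbb{Z}/2^\ell$. Row $0$ consists of a start symbol, the word $x$ and blanks. The entry at $(\tau+1,h)$ is $\delta$ applied to the entries at $(\tau,h-1),(\tau,h),(\tau,h+1)$. The entry at $(2^\ell-1,0)$ is $\mathit{out}_{f(x)}$, where $\mathit{out}_0\neq\mathit{out}_1$.

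A \emph{claim} is a triple $(\tau,h,s)$ with $s\in\Sigma$. It is \emph{correct for $x$} if the entry at $(\tau,h)$ is $s$. We may suppose that $|\Sigma|$ is a power of two and that the start symbol is coded by zeros. Claims are then the bit strings of a fixed length, and the zero string is a claim $o$ that is correct for every $x$.

We use letters $p_1,\ldots,p_n$ for an input, two tuples of letters $u^1,u^2$, called \emph{registers}, for two claims, and two letters $z_0,z_1$. The following conditions are expressed by Boolean formulas of polynomial length and of depth bounded independently of $n$.
\begin{itemize}
\item $\mathit{Init}(u)$: the claim $u$ concerns row $0$ and is correct for $p_1\ldots p_n$.
\item $\mathit{Sym}_s(u)$: the symbol in $u$ is $s$.
\item $\mathit{Out}_b(u)$: $u=(2^\ell-1,0,\mathit{out}_b)$.
\item $\mathit{Pred}_{e,s}(u,v)$, for $e\in\{-1,0,1\}$: $u$ concerns a place $(\tau,h)$ with $\tau>0$, and $v=(\tau-1,h+e,s)$.
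\end{itemize}
For the last one, note that adding (subtracting) one changes a bit exactly when all lower bits are $1$ (are $0$).

\begin{definition}[The formulas $\alpha_n$]\label{alpha}
Let $\mathit{Act}_1$ be $\neg z_0\land\neg z_1$, and let $\mathit{Act}_a$ be $\neg\bot$ for $a\geq2$. Let $\mathit{Keep}_a$ be the conjunction of $(q\to K_aq)\land(\neg q\to K_a\neg q)$, where $q$ ranges over $p_1,\ldots,p_n$ and, if $a\leq2$, over the letters of $u^a$. For $a\in\{1,2\}$ and $a'=3-a$, let $\mathit{Just}_a$ be
\[
\mathit{Init}(u^a)\ \lor\bigvee_{s_{-1},s_0,s_1\in\Sigma}\Bigl(\mathit{Sym}_{\delta(s_{-1},s_0,s_1)}(u^a)\land\bigwedge_{e=-1}^{1}\Diamond_a\bigl(\mathit{Act}_{a'}\land\mathit{Pred}_{e,s_e}(u^a,u^{a'})\bigr)\Bigr).
\]
Finally,
\begin{align*}
T&=\bigwedge_{a\leq g}(\mathit{Act}_a\to\mathit{Keep}_a)\land\bigwedge_{a\leq2}(\mathit{Act}_a\to\mathit{Just}_a)\land\bigwedge_{b=0,1}\bigl(z_b\to K_1z_b\land\mathit{Out}_b(u^2)\bigr),\\
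\alpha_n&=(T\land CT\land z_0)\to C\neg z_1 .
\end{align*}
\end{definition}

For fixed $f$, these formulas have bounded depth and can be written in time polynomial in $n$.

\begin{proposition}\label{valid}
The formula $\alpha_n$ is valid in all Kripke models.
\end{proposition}

{\em Proof of proposition}. Let $T\land CT\land z_0$ hold at $w$. Let $U$ consist of $w$ and the points reachable from it, so that $T$ holds throughout $U$. Write $x(v)$ for the input at $v$.

Suppose that $a\leq 2$ and that $\mathit{Act}_a$ holds at $v\in U$. We show that the claim in $u^a$ at $v$ is correct for $x(v)$, by induction on its row, for both $a$ at once. This is immediate if $\mathit{Init}(u^a)$ holds. Otherwise $\mathit{Just}_a$ supplies three successors. By $\mathit{Keep}_a$ they have the same input and the same $u^a$ as $v$. Their registers $u^{a'}$ are correct by the inductive hypothesis, and give the three entries from which $\delta$ computes the symbol in $u^a$.

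It follows that $z_b$ at $v\in U$ implies $f(x(v))=b$. Now consider an $R_a$-edge leaving $v\in U$. Either $\mathit{Act}_a$ holds at $v$ and the input is unchanged, or $a=1$ and some $z_b$ holds at both ends. In both cases the value of $f$ is unchanged. So it is $0$ throughout $U$, and $z_1$ holds nowhere in $U$.
\QED

From now on suppose that $f$ is not constant on $\{0,1\}^n$. Let $r$ be a large even number.

\begin{definition}[The structure $M$]
For each $x\in\{0,1\}^n$, the structure $M$ has a block of points, all with input $x$:
\begin{itemize}
\item a point $(x,u,v)$ for each pair of claims correct for $x$, with $u^1=u$ and $u^2=v$;
\item a hub, where $z_{f(x)}$ is true and $u^2=(2^\ell-1,0,\mathit{out}_{f(x)})$;
\item a corridor $c^x_{-r},\ldots,c^x_{r+1}$.
\end{itemize}
All letters not mentioned are false, so both registers hold $o$ in the corridor.

The $R_1$-classes are the sets of points $(x,u,v)$ with given $x,u$, the pairs $\{c^x_\nu,c^x_{\nu+1}\}$ with $\nu$ even, the set of all hubs with $z_0$, and the set of all hubs with $z_1$. The $R_2$-classes are the pairs $\{c^x_\nu,c^x_{\nu+1}\}$ with $\nu$ odd, and the sets into which the remaining points of each block are divided by the content of $u^2$. For $a>2$, $R_a$ is the identity.
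\end{definition}

The hub of a block shares an $R_2$-class with points $(x,u,v)$, and both ends of the corridor share one with $(x,o,o)$. So a block is connected, and stays so if the edge $\{c^x_0,c^x_1\}$ is deleted. The components of $M$ are $M_0$ and $M_1$, where $M_b$ is the union of the blocks with $f(x)=b$.

\begin{proposition}\label{fails}
The formula $\alpha_n$ fails at the hubs of $M_0$ in the structure $M$.
\end{proposition}

{\em Proof of proposition}. The classes are chosen so that $\mathit{Act}_a\to\mathit{Keep}_a$ and the conjuncts about $z_b$ hold everywhere. Every register holds a correct claim. If $\mathit{Act}_a$ holds and the claim in $u^a$ concerns a positive row, then the $R_a$-class contains points $(x,u,v)$ with every correct claim in the other register. These give $\mathit{Just}_a$. So $T$ and $CT$ hold everywhere. But $C\neg z_1$ is false, because $M_1$ has a hub.
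\QED

Inside a corridor, a formula can see only the input. Let $\varphi^\flat$ be the Boolean function of $p_1,\ldots,p_n$ obtained from $\varphi$ in three steps: replace the outermost sub-formulas $C\psi$ by their truth-values in $M$, delete every $K_a$, and replace the letters other than the $p_i$ by $\bot$. If the $K_a$ are nested at most $D$ times in $\varphi$, then
\begin{equation}\label{flat}
\varphi\text{ holds at }c^x_\nu\iff\varphi^\flat(x)=1,\qquad\text{whenever }|\nu|\leq r-D .
\end{equation}
This follows by induction on $\varphi$, since each class of an inner point $c^x_\nu$ lies within $\{c^x_{\nu-1},c^x_\nu,c^x_{\nu+1}\}$.

\begin{definition}[Types and profiles]
Fix an instance of a law, of length $m$. For $x\in\{0,1\}^n$ and $i\leq m$, the type $\mathrm{tp}(x,i)$ is the following list of bits: the value $Z_i^\flat(x)$, for each variable $Z$ of the law; and whether $\theta_i$ holds in $M$ at all points of $M_b$, for each sub-schema $C\theta$ and each $b\in\{0,1\}$. The profile of $x$ is the set $\{\mathrm{tp}(x,i): i\leq m\}$.
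\end{definition}

A law of rank at most $k$ has at most $4^k$ possible types, whatever $m$ is. Let $q$ be the quantifier rank of the law and put $\rho=3^q$. Let $D$ bound the nesting of the $K_a$ in the formulas $\theta_i$, for all its sub-schemata $\theta$. We say that $r$ is \emph{large} for the instance if $r\geq D+2\rho+2$.

We use Hanf's theorem in the following form \cite{FSV,Libkin}. Suppose that a bijection between two finite relational structures preserves the isomorphism type of the neighborhood of radius $3^q$ of every point. Then the two satisfy the same first-order sentences of quantifier rank $q$.

\begin{lemma}\label{splice}
Consider an instance of a sound law, for which $r$ is large. If some $x,y$ with $f(x)=0$ and $f(y)=1$ have the same profile, then the instance holds in $M$.
\end{lemma}

{\em Proof of lemma}. Let $J$ be the set of pairs $(i,j)$ with $\mathrm{tp}(x,i)=\mathrm{tp}(y,j)$. As the profiles agree, both projections of $J$ are onto $\{1,\ldots,m\}$. For every sub-schema $\theta$,
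\begin{equation}\label{agree}
\theta_i^\flat(x)=\theta_j^\flat(y)\qquad\text{for all }(i,j)\in J.
\end{equation}
Indeed, for variables and for schemata beginning with $C$ this follows from the equality of types. It is preserved by the connectives and by the $K_a$. It is preserved by $\bigwedge$ and $\bigvee$ because both projections are onto.

Let $N$ be obtained from $M$ by replacing the $R_1$-classes $\{c^x_0,c^x_1\}$ and $\{c^y_0,c^y_1\}$ with $\{c^x_0,c^y_1\}$ and $\{c^y_0,c^x_1\}$. Then $N$ is connected. We define a new instantiation, indexed by $J$, whose parameters are new propositional letters. In $N$, the letter assigned to $Z$ at $(i,j)$ is true at the points of $M_0$ where $Z_i$ holds in $M$, and at the points of $M_1$ where $Z_j$ holds in $M$. For a formula variable this set does not depend on $(i,j)$, and we use a single letter. Write $\theta'_{ij}$ for the formula that $\theta$ becomes at $(i,j)$. We claim that
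\begin{equation}\label{hybrid}
\theta'_{ij}\text{ in }N\text{ agrees on }M_0\text{ with }\theta_i\text{ in }M,\text{ and on }M_1\text{ with }\theta_j\text{ in }M .
\end{equation}
The proof is by induction on $\theta$, for all $(i,j)\in J$. Variables and connectives are immediate.
\begin{description}
\item[$\bullet$ The operators $\bigwedge$ and $\bigvee$.] As $(i,j)$ ranges over $J$, each of $i$ and $j$ takes all values in $\{1,\ldots,m\}$.
\item[$\bullet$ The schema $K_a\theta$.] Only $a=1$ and the four points whose classes changed need attention. By the inductive hypothesis, (\ref{flat}) and (\ref{agree}), the formula $\theta'_{ij}$ has the same value at all four. This is also the value there of $K_1\theta'_{ij}$ in $N$, and of $K_1\theta_i$, respectively $K_1\theta_j$, in $M$.
\item[$\bullet$ The schema $C\theta$.] By the inductive hypothesis, $C\theta'_{ij}$ holds in $N$ if and only if $\theta_i$ holds throughout $M_0$ and $\theta_j$ holds throughout $M_1$. By the equality of types, $\theta_i$ holds throughout $M_b$ exactly when $\theta_j$ does. So the condition is equivalent to $C\theta_i$ in $M$, and also to $C\theta_j$ in $M$.
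\end{description}
For closed $\theta$, (\ref{hybrid}) says that $[\theta]$ is the same set in $N$, under the new instantiation, as in $M$, under the old one.

It remains to compare $M$ and $N$ as first-order structures. The relation $S$ is total in both, so we may replace it in the law by a true formula. A point at distance greater than $\rho$ from the four points has the same neighborhood of radius $\rho$ in both. For any other point, the neighborhood in either structure is a path of $2\rho+1$ points centered at it, with $R_1$ and $R_2$ alternating. This path consists of points $c^x_\nu$ and $c^y_\nu$ with $|\nu|\leq2\rho+1$. By (\ref{flat}) and (\ref{agree}), each predicate $[\theta]$ takes a single value on all such points. So the identity map satisfies the hypothesis of Hanf's theorem.

The new instance holds in $N$, because the law is sound and $N$ is connected. Therefore the old instance holds in $M$.
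\QED

Unless otherwise stated, circuits have $\land$ and $\lor$ gates of unbounded fan-in, and negations do not count in their depth.

\begin{theorem}\label{extraction}
Let \D\ be schematic of rank $k$, and put $\kappa=4^k$. Let $f\in\mathrm{EXPTIME}$ be non-constant on $\{0,1\}^n$, and let $\Pi$ be a derivation of $\alpha_n$ in \D. For large $r$, some inference of $\Pi$ has the following property. On $\{0,1\}^n$, $f$ is a Boolean function of at most $\kappa$ disjunctions, whose disjuncts are conjunctions of at most $k$ functions $\psi^\flat$ or $\neg\psi^\flat$, with $\psi$ a parameter of that inference.

In particular, if $\Pi$ has width $w$ and depth $d$, then $f$ has on $\{0,1\}^n$ a circuit with $O(w^k)$ gates and depth at most $d+4$. The implied constant depends only on $k$.
\end{theorem}

{\em Proof of theorem}. Take $r$ large for all the instances assigned to $\Pi$. By Proposition~\ref{fails} and condition (2) of Definition~\ref{schematic}, one of them fails in $M$. By Lemma~\ref{splice}, $f(x)$ is determined by the profile of $x$ for this instance.

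For each type $t$, let $E_t(x)$ say that $t$ is in the profile of $x$. This is the disjunction over $i$ of the conditions $\mathrm{tp}(x,i)=t$. The bits of a type that concern schemata $C\theta$ do not depend on $x$. So each condition is either false or a conjunction of at most $k$ functions $Z_i^\flat$ or $\neg Z_i^\flat$. This proves the first assertion.

The parameters have at most $w$ distinct sub-formulas together, so all the $\psi^\flat$ are computed with $O(w)$ gates in depth $d$. There are $O(w^k)$ distinct conjunctions. Two more levels compute the $E_t$, and two further levels compute any function of them.
\QED

\begin{theorem}\label{depth}
Let $\alpha_n$ be the formulas for the parity function. For every schematic system and every fixed $d$, any derivation of $\alpha_n$ of depth at most $d$ has width $2^{\Omega(n^{1/(d+3)})}$.
\end{theorem}

{\em Proof of theorem}. By H\aa stad's theorem \cite{Hastad}, for fixed $d'\geq2$, circuits of depth $d'$ for the parity of $n$ bits have $2^{\Omega(n^{1/(d'-1)})}$ gates. Apply this to the circuit of Theorem~\ref{extraction}.
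\QED

Let $\Psi$ be a finite set of formulas. A \emph{$\Psi$-sub-formula} of $\alpha$ is the result of substituting sub-formulas of $\alpha$ for the letters of a member of $\Psi$. This covers sub-formulas, their negations, the unfoldings $K_aC\varphi$, and the images under separating formulas used in \cite{Haeusler}.

\begin{corollary}\label{nosfp}
There is no schematic system, and no finite $\Psi$, such that every theorem $\alpha$ of \KC\ has a derivation made of $\Psi$-sub-formulas of $\alpha$. In particular, no logic between \KC\ and \SC\ has a complete schematic system with the sub-formula property.
\end{corollary}

{\em Proof of corollary}. Such derivations of the formulas of Theorem~\ref{depth} would have bounded depth and polynomial width.
\QED

The restriction on depth can be exchanged for a restriction on how the auxiliary formulas are found. Call a formula $C\varphi$ a \emph{$C$-formula}.

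\begin{theorem}\label{uniform}
Let $\alpha\mapsto G(\alpha)$ be a map from formulas to finite sets of formulas, computable in polynomial time. Suppose that every $C$-formula occurring within $G(\alpha)$ is a sub-formula of $\alpha$. Then no schematic system derives every theorem $\alpha$ of \KC\ using only formulas in $G(\alpha)$.
\end{theorem}

{\em Proof of theorem}. We first define $f$, independently of $G$. Given $n$, run the first $n$ Turing machines on $1^n$ for $\lfloor 2^{n/4}\rfloor$ steps, and collect the circuits with $n$ inputs that they print. Let $\mathcal{U}$ be the family of those sets accepted by these circuits that have at least $2^{n/2}$ members. Call $v\in\{0,1\}^n$ \emph{bad} for $U$ if $|\sum_{x\in U}(-1)^{v\cdot x}|\geq|U|/2$. Parseval's identity gives
\[
\sum_v\Bigl(\sum_{x\in U}(-1)^{v\cdot x}\Bigr)^2=2^n|U|,
\]
so at most $4\cdot2^{n/2}$ vectors are bad for a given $U\in\mathcal{U}$. As $|\mathcal{U}|\leq n2^{n/4}$, for large $n$ some $v$ is bad for no member of $\mathcal{U}$. Take the first such $v$, or $v=0$ if there is none, and put $f(x)=v\cdot x\bmod2$. Then $f\in\mathrm{EXPTIME}$.

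Suppose that a system of rank $k$ contradicts the theorem, and let $\kappa=4^k$. The formula $\alpha_n$ for $f$ contains only two $C$-formulas. By trying their four pairs of truth-values, we can print in polynomial time a list of circuits that includes $\psi^\flat$, for every sub-formula $\psi$ of a member of $G(\alpha_n)$. We can also print all conjunctions of at most $k\kappa$ of these circuits and their negations. Let $L=n^{O(1)}$ be the number of these conjunctions. For large $n$, each set of at least $2^{n/2}$ inputs defined by one of them is in $\mathcal{U}$. In particular $\{0,1\}^n\in\mathcal{U}$, so $f$ is not constant on it.

Let $E_t$ be the disjunctions given by Theorem~\ref{extraction}. Start with $U=\{0,1\}^n$. As long as some $E_t$ is true on at least a fraction $1/(4\kappa)$ of $U$, but not on all of $U$, intersect $U$ with the disjunct of $E_t$ that is true most often on $U$. Each step makes one more $E_t$ true on all of $U$, so there are at most $\kappa$ steps. The final $U$ has at least $2^n/(4\kappa L)^\kappa$ members, so $U\in\mathcal{U}$ for large $n$. Each $E_t$ is now true on all of $U$ or on less than a fraction $1/(4\kappa)$ of it. Hence $f$ takes one value on more than three quarters of $U$. So $v$ is bad for $U$, a contradiction.
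\QED

\section{Translating Boolean circuits into Natural Deduction}\label{upper}

We now prove a converse of Theorem~\ref{extraction}. Let $\mathcal{L}$ be \KC\ or \SC. The Natural Deduction system \NL\ is written with sequents $\Gamma\SEQ A$, where $\Gamma$ is the set of open assumptions. It has the usual rules for assumptions, $\bot,\neg,\land,\lor,\to$, as well as weakening, cut and the classical dilemma: from $\Gamma,A\SEQ B$ and $\Gamma,\neg A\SEQ B$ infer $\Gamma\SEQ B$.

For \KC, the $K_a$-introduction rule infers $K_a\vec X\SEQ K_aA$ from $\vec X\SEQ A$. For \SC\ it is rule (\ref{s5rule}), and there is also the elimination of $K_aA$ to $A$. Lists may be empty. In both systems the rules for $C$ are
\[
\frac{\Gamma\SEQ CA}{\Gamma\SEQ K_aA}\qquad
\frac{\Gamma\SEQ CA}{\Gamma\SEQ K_aCA}\qquad
\frac{\bigl(\vec X\SEQ K_aA\bigr)_{a}\qquad\bigl(\vec X\SEQ K_a(X_i\lor CA)\bigr)_{a,i}}{\vec X\SEQ CA}.
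\]
Suppose that the premises of $C$-introduction hold throughout a model. If a point satisfies all the $X_i$, or satisfies $CA$, then each of its successors has the same property and also satisfies $A$. So the conclusion holds throughout the model. Thus \NL\ derives only theorems of $\mathcal{L}$, and it is schematic by Proposition~\ref{finite}.

\begin{definition}[Polynomial sub-formula property]
A system has the polynomial sub-formula property for $\mathcal{L}$ if there is a polynomial $P$ such that every theorem $\alpha$ of $\mathcal{L}$ has a derivation whose formulas have, all together, at most $P(|\alpha|)$ distinct sub-formulas.
\end{definition}

In other words, the ordinary sub-formula principle holds once a single auxiliary formula of polynomial size is placed beside $\alpha$.

Fix $\alpha$. Let $F$ consist of its sub-formulas and of the formulas $K_a\varphi$ and $K_aC\varphi$, for each sub-formula $C\varphi$ and each agent $a$. A \emph{state} is a subset $H\subseteq F$, and we put $\widehat H=H\cup\{\neg\varphi:\varphi\in F\setminus H\}$. A state is \emph{coherent} if:
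(1) membership in $H$ obeys the truth-tables of $\bot$ and the connectives;
(2) $C\varphi\in H$ implies $K_a\varphi,K_aC\varphi\in H$ for all $a$; and
(3) in the case of \SC, $K_a\varphi\in H$ implies $\varphi\in H$.
A coherent state gives a truth-value to each Boolean combination of members of $F$.

For \KC, $H'$ is an \emph{$a$-successor} of $H$ if it contains every $\varphi$ with $K_a\varphi\in H$. For \SC, it is one if $H$ and $H'$ contain the same formulas $K_a\varphi$.

\begin{definition}[Stages]
At stage $0$ remove all incoherent states. At each later stage perform the first possible operation, in a fixed order, of the following two kinds.
\begin{description}
\item[(K)] Remove one state $H$ for which some $K_a\varphi\in F\setminus H$ has $\varphi$ in all remaining $a$-successors of $H$.
\item[(C)] For one $C\varphi\in F$, remove all remaining $H$ such that $C\varphi\notin H$ and no non-empty path of remaining states leads from $H$ to a state omitting $\varphi$. At least one state must be removed.
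\end{description}
Stop when neither is possible. Let $\mathrm{st}(H)$ be the stage at which $H$ is removed, or $2^{|F|}+1$ if it survives.
\end{definition}

The number $\mathrm{st}(H)$ has at most $|F|+1$ bits, and it is computable in time $2^{O(|\alpha|)}$. The surviving states, if there are any, form a Kripke model for $\mathcal{L}$. In it, a formula of $F$ holds at $H$ exactly when it belongs to $H$. This follows by induction on the formula: modal formulas in $H$ are true by coherence and the definition of successors, and those outside $H$ are false because neither operation applies. So if $\alpha$ is a theorem, every surviving state contains $\alpha$.

A derivation that follows this procedure may use exponentially many induction formulas. The point of the next lemma is that each can be taken to be a list of bits of $\mathrm{st}$ and their negations.

\begin{lemma}\label{derive}
Let $\alpha$ be a theorem of $\mathcal{L}$. Suppose that a circuit with $s$ gates of fan-in at most two computes the bits of $\mathrm{st}(H)$ from the characteristic vector of $H$. Then $\alpha$ has a derivation in \NL\ whose formulas have $O(s+|\alpha|^2)$ distinct sub-formulas in all.
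\end{lemma}

{\em Proof of lemma}. Substituting the members of $F$ for the inputs turns the outputs of the circuit into formulas $\beta_0,\ldots,\beta_{|F|}$. Let $G_0$ be the closure under sub-formulas of $F$, $\bot$ and the formulas $K_a(\lambda\lor C\varphi)$, where $C\varphi\in F$ and $\lambda$ is some $\beta_j$ or $\neg\beta_j$. Let $G$ consist of the members of $G_0$ and their negations. It is closed under sub-formulas and has $O(s+|\alpha|^2)$ members. In this proof, ``derivable'' means derivable with formulas in $G$.

Let $H$ be coherent and let $\psi\in G_0$ be a Boolean combination of members of $F$. By the usual induction on $\psi$ (Kalm\'ar's lemma), $\widehat H\SEQ\psi$ or $\widehat H\SEQ\neg\psi$ is derivable, according to the value of $\psi$ under $H$.

We show by induction on the stage that $\widehat H\SEQ\bot$ is derivable for each removed $H$. At stage $0$ the propositional rules and the modal elimination rules suffice. Suppose that it has been shown for all stages before $t\geq1$, and call the other states remaining. We record two facts.

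{\em Case analysis.} Let $\Gamma\subseteq G$ consist of Boolean combinations of members of $F$, and let $\psi\in G$. If $\widehat H\SEQ\psi$ is derivable for every remaining $H$ that satisfies $\Gamma$, then so is $\Gamma\SEQ\psi$. Indeed, $\Gamma,\widehat H\SEQ\bot$ is derivable for every other $H$, by the inductive hypothesis or by Kalm\'ar's lemma. So $\Gamma,\widehat H\SEQ\psi$ is derivable for all $H$, and dilemmas on the members of $F$ discharge $\widehat H$.

{\em Modal step.} Let $H$ be remaining and let $K_a\psi\in G_0$. Suppose that $\psi$ is a Boolean combination of members of $F$, true under all remaining $a$-successors of $H$. Then $\widehat H\SEQ K_a\psi$ is derivable. For \KC, take $\Gamma=\{\varphi:K_a\varphi\in H\}$. For \SC, let $\Gamma$ consist of the $K_a\varphi\in H$ and the negations of the $K_a\varphi\in F\setminus H$. The remaining states that satisfy $\Gamma$ are the remaining $a$-successors of $H$. So case analysis gives $\Gamma\SEQ\psi$, and we apply $K_a$-introduction and weakening.

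There are two cases for stage $t$.
\begin{description}
\item[$\bullet$ The operation is (K).] The modal step gives $\widehat H\SEQ K_a\varphi$, while $\neg K_a\varphi\in\widehat H$.
\item[$\bullet$ The operation is (C).] Let $U$ be the set removed. Let $\Lambda$ be the list that contains $\beta_j$ or $\neg\beta_j$ according as bit $j$ of $t$ is $1$ or $0$. The remaining states that satisfy $\Lambda$ are exactly those in $U$. A remaining successor of a state in $U$ contains $\varphi$, and it either contains $C\varphi$ or is itself in $U$. So for $H\in U$ the modal step gives $\widehat H\SEQ K_a\varphi$ and $\widehat H\SEQ K_a(\lambda\lor C\varphi)$, for all $a$ and all $\lambda\in\Lambda$. Case analysis gives
\[
\Lambda\SEQ K_a\varphi\qquad\text{and}\qquad\Lambda\SEQ K_a(\lambda\lor C\varphi),
\]
and $C$-introduction gives $\Lambda\SEQ C\varphi$. For $H\in U$ we have $\widehat H\SEQ\lambda$ for each $\lambda\in\Lambda$. Cuts give $\widehat H\SEQ C\varphi$, while $\neg C\varphi\in\widehat H$.
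\end{description}
After the last stage all remaining states contain $\alpha$. Case analysis with $\Gamma$ empty gives $\SEQ\alpha$.
\QED

\begin{theorem}\label{main}
Let $\mathcal{L}$ be \KC\ or \SC, with at least two agents. The following are equivalent.
\begin{enumerate}
\item \collapse.
\item The system \NL\ has the polynomial sub-formula property for $\mathcal{L}$.
\item Some schematic system has the polynomial sub-formula property for $\mathcal{L}$.
\item Some schematic system derives every theorem $\alpha$ of $\mathcal{L}$ in width polynomial in $|\alpha|$.
\end{enumerate}
\end{theorem}

{\em Proof of theorem}. Assume 1. Code $\alpha$ by the graph of its sub-formulas. The problem of finding bit $j$ of $\mathrm{st}(H)$ from $(\alpha,H,j)$ is in EXPTIME, so it has circuits of polynomial size. Fixing $\alpha$ and $j$ in them, for each $j$, gives the circuit required by Lemma~\ref{derive}. This proves 2. Clearly 2 implies 3, and 3 implies 4.

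Assume 4, and let $f\in\mathrm{EXPTIME}$. By Proposition~\ref{valid}, the formulas $\alpha_n$ are theorems of $\mathcal{L}$, and they have polynomial size. Theorem~\ref{extraction} gives circuits of polynomial size for $f$ at each length where it is not constant. The other lengths are trivial.
\QED

By Meyer's theorem \cite{KL}, condition 1 implies $\mathrm{EXPTIME}=\Sigma_2^p$. So already a polynomial bound on single inferences would force the equality PSPACE${}={}$EXPTIME considered in \cite{Haeusler}, and would also collapse the polynomial hierarchy.

With no assumption, we may take the $\beta_j$ in disjunctive normal form. This gives derivations of width $2^{O(|\alpha|)}$, with no new $C$-formulas, whose depth exceeds that of $\alpha$ by a constant (compare \cite{AJ}). So the bound of Theorem~\ref{depth} is optimal up to a polynomial in the exponent.

\section{Extending the results to dynamic and temporal logics}\label{other}

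Consider PDL with at least two atomic programs $e_1,e_2$, and with diamonds defined from boxes. We allow unlabeled and labeled rules as before. They may now contain program expressions with program variables and, in the labeled case, atoms $\pi(w,v)$ for programs $\pi$. Such a rule is sound if all instances of its law hold in all finite models. Take $g=2$, and read $K_a$ as $[e_a]$ and $C$ as $[(e_1\cup e_2)^*]$. The proof of Proposition~\ref{valid} shows that $\alpha_n$ is then valid in PDL.

\begin{theorem}\label{pdl}
Let \D\ be a system for PDL given by finitely many sound unlabeled rules or finitely many sound labeled rules.
\begin{enumerate}
\item The bound of Theorem~\ref{depth} holds for the derivations of \D\ that contain no tests. Hence \D\ does not derive every valid formula from members of its Fischer--Ladner closure and their negations alone.
\item If \D\ derives every valid test-free formula by a test-free derivation of polynomial width, then \collapse.
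\end{enumerate}
\end{theorem}

{\em Proof of theorem}. In a structure, interpret $e_2$ by $R_2$ and every other atomic program by $R_1$. Call a test-free program \emph{global} if it has a starred sub-program in which both $e_2$ and another atomic program occur. All test-free programs denote reflexive relations, so each contains the relations of its sub-programs. Thus a global program denotes the total relation in every connected structure. In any other program each starred sub-program denotes $R_1$ or $R_2$. Such a program denotes a finite union of compositions of $R_1$ and $R_2$, given by the same expression in all structures.

Translate $[\pi]\varphi$ by $C\varphi$ if $\pi$ is global, and otherwise by the corresponding conjunction of formulas $K_{a_1}\ldots K_{a_j}\varphi$. Translate $\pi(w,v)$ by $S(w,v)$, or by the corresponding first-order formula. This leaves $\alpha_n$ unchanged and preserves meaning in connected structures.

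Take a test-free derivation of $\alpha_n$. For each inference, substitute the programs used there into the law of its rule, and translate. The result is a sound law. Its rank is at most the number of variables and boxes in the rule, however large the programs are. The induction of Proposition~\ref{finite} shows that the translated instances satisfy condition (2) of Definition~\ref{schematic}. So the first assertion of Theorem~\ref{extraction} holds for the translated parameters.

Let $\psi$ be an original parameter. Applying $\flat$ to its translation amounts to replacing the outermost global boxed formulas of $\psi$ by constants, deleting the other boxes, and setting the letters other than the $p_i$ to $\bot$. So the circuit bounds of Theorem~\ref{extraction} hold with the width and depth of the original derivation. Both statements follow as before. For the last part of 1, note that the Fischer--Ladner closure of $\alpha_n$ is test-free and has polynomial size and bounded depth.
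\QED

Next consider linear temporal logic (LTL), with ``next'' and ``always'' among its primitive operators. We write them $K$ and $C$. An unlabeled rule is sound if, on every infinite word, its conclusion holds at all positions whenever its premises do.

\begin{theorem}\label{ltl}
There are valid LTL formulas $\alpha'_n$, of polynomial length and bounded depth, with the following property. Fix $d$ and a system of finitely many sound unlabeled rules. Every derivation of $\alpha'_n$ of depth at most $d$, whose only temporal operators are next and always, has width $2^{\Omega(n^{1/(d+3)})}$. In particular, no complete system of this kind has the sub-formula property.
\end{theorem}

{\em Proof of theorem}. Take new letters $q_1,\ldots,q_n$. Let $\mathit{Par}_b$ be the conjunction saying that $q_1=p_1$, that $q_j=q_{j-1}\oplus p_j$ for $j>1$, and that $q_n=b$. Let $\mathit{Keep}$ say that next preserves $p_1,\ldots,p_n$. Put
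\[
T'=\bigl(\mathit{Keep}\lor(z_0\land Kz_0)\lor(z_1\land Kz_1)\bigr)\land(z_0\to\mathit{Par}_0)\land(z_1\to\mathit{Par}_1),
\]
and let $\alpha'_n$ be $(T'\land CT'\land z_0)\to C\neg z_1$. It is valid, because under $T'$ each step preserves the parity of the input.

We repeat Section~\ref{lower} with finite disjoint unions of directed cycles as structures. The law of a sound rule holds in each connected structure, as is seen by unwinding the cycle. Let the block of $x$ be a path made of a hub, a corridor and a second hub, all with input $x$. The hubs carry the prefix parities of $x$ and the letter $z_b$, where $b$ is the parity of $x$. In the corridor all letters other than the $p_i$ are false. Let $M_b$ be the cycle formed by concatenating the blocks of parity $b$. Then $T'$ holds throughout $M$, and $\alpha'_n$ fails at the hubs of $M_0$.

In Lemma~\ref{splice}, define $N$ by making $c^y_1$ the successor of $c^x_0$, and $c^x_1$ the successor of $c^y_0$. Then $N$ is a single cycle. The proofs of (\ref{flat}), (\ref{agree}) and (\ref{hybrid}) are unchanged, and the neighborhoods compared by Hanf's theorem are now directed paths. Theorems~\ref{extraction} and~\ref{depth} follow for parity as before.
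\QED

\section{Conclusion}

In schematic systems for common knowledge the sub-formula principle fails, whatever the relation between PSPACE and EXPTIME may be. Modal provisos and labels do not restore it. The obstacle is that some inference must tell apart two components of a model, and so must compute the function that separates them. The same obstacle appears in LTL, which is in PSPACE \cite{SC}, so the failure does not depend on EXPTIME-hardness. Complexity decides a different matter: over K and S5, the principle can be repaired at polynomial cost exactly when EXPTIME has circuits of polynomial size.

\subsection{Further investigation}

Theorems~\ref{pdl} and~\ref{ltl} do not bound derivations whose auxiliary formulas use tests or ``until''. Such formulas can look past a corridor and inspect the nearest hub, so a different construction is needed. We do not know the exact condition for the polynomial sub-formula property of full PDL.

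The substitution rule is not sound in a single model, and we do not know whether it allows polynomial width. Finally, we do not know whether Theorem~\ref{uniform} holds when new $C$-formulas are allowed. By Theorem~\ref{main}, it does unless \collapse.

\end{document}
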